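# The cost of adapting the Onsager correction: Sharp lower bounds for the high temperature SK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive TAP method of Opper and Winther fits the Onsager correction to the given couplings, at the cost of inverting an $N\times N$ matrix. We determine how much of its accuracy survives in two classes of cheaper algorithms, for the Sherrington–Kirkpatrick model in a uniform nonzero field at inverse temperature $\beta<1/4$. We measure the expected squared error of the magnetizations, summed over all spins. For conventional TAP this tends to an explicit constant $\mathcal E$, and no algorithm making $o(N^2)$ adaptive linear measurements of the couplings does asymptotically better. For the second order Plefka approximation it tends to $\alpha\mathcal E$, where $\alpha<1$ is the de Almeida–Thouless parameter. No algorithm that streams the couplings in a fixed order, with passes times memory $o(N^2)$, does asymptotically better than that. Adaptive TAP has error $O(1/N)$.

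---

Mean field methods replace the sums that define a marginal distribution by equations for a few moments. In densely connected models these equations need the Onsager term of Thouless, Anderson and Palmer (TAP) [1]. Opper and Winther [2] showed how to obtain this term from the couplings at hand, without knowing the ensemble that produced them. Their adaptive TAP equations are also the fixed point equations of Gaussian expectation propagation [3]. They involve the diagonal of an inverse $N\times N$ matrix, and scalable variants avoid this bottleneck by returning to a site independent Onsager term [4].

For random couplings the various Onsager terms agree to leading order, so any loss must be sought at the next order. For the Sherrington–Kirkpatrick (SK) model at high temperature, the conventional equations are known to hold with mean squared error $O(1/N)$ per spin [5,6], and the covariance has been compared with the TAP resolvent [7]. Message passing is known to be optimal among first order methods [8] and low degree polynomials [9] in related estimation problems, but these results concern the leading order error. Lower bounds on the number of matrix–vector products are known for eigenvectors and linear systems [10].

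This letter finds the smallest possible error at the next order, including its constant, for two broad classes of algorithms. In each class a classical Onsager term is already optimal, and any improvement requires resources of order $N^2$. We borrow Gaussian conditioning from [10,11] and the passage from streaming to communication from [12]. The idea that a short conversation leaves the variance of an inner product intact comes from work on the Gap-Hamming problem [13].

We consider spins $S_i=\pm1$ with distribution
$$P(S)\propto\exp\Big[\sum_{i<j}S_iJ_{ij}S_j+\theta\sum_iS_i\Big].\tag{1}$$
The matrix $J$ is symmetric with zero diagonal and has independent centered Gaussian entries of variance $\sigma^2=\beta^2/N$. Write $\mu=\langle S\rangle$, and let $\operatorname{err}(\hat\mu)=\mathbb E\sum_i(\hat\mu_i-\mu_i)^2$. The three approximations to be compared have the form
$$m_i=\tanh\big(\theta+(Jm)_i-V_im_i\big).\tag{2}$$
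Conventional TAP and the second order Plefka expansion [1,14] use
$$V^{c}(m)=\sigma^2\sum_j(1-m_j^2),\qquad V_i^{p}(m)=\sum_jJ_{ij}^2(1-m_j^2).\tag{3}$$
Let $m^c$ and $m^p$ be the results of $\lceil20\ln N\rceil$ plain iterations of (2), started at zero. Adaptive TAP fixes the $V_i$ by
$$[(\Lambda-J)^{-1}]_{ii}=1-m_i^2,\qquad\Lambda=\operatorname{diag}\Big\{V_i+\frac1{1-m_i^2}\Big\},\qquad\Lambda-J\succ0.\tag{4}$$

Both classes of algorithms may use random numbers and unlimited computation.

An algorithm of the first class makes *linear measurements* $\sum_{i<j}B_{ij}J_{ij}$ exactly, choosing each $B$ in the light of earlier answers. A product $Ju$ costs $N$ measurements. This class contains approximate message passing, Krylov methods and random probing of the diagonal in (4).

An algorithm of the second class *streams* the couplings $J_{ij}$, $i<j$. It reads them one at a time, in a fixed order, for $T$ passes. It keeps at most $M$ bits between entries, and its output is a function of its final memory. It may process the entries in any nonlinear way.

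Let $t=\tanh(\theta+\beta\sqrt q\,Z)$ with $Z$ standard Gaussian and $q=\mathbb Et^2$, and set
$$\alpha=\beta^2\,\mathbb E(1-t^2)^2,\qquad\gamma=\beta^2\,\mathbb E\,t^2(1-t^2)^2,\qquad\mathcal E=\frac{2\alpha\gamma}{(1-\alpha)^2}.\tag{5}$$

**Theorem.** *Fix $0<\beta<1/4$ and $\theta\ne0$, and let $N\to\infty$.*

*(i) $\operatorname{err}(m^c)\to\mathcal E$. Every algorithm making $o(N^2)$ linear measurements has $\liminf\operatorname{err}\ge\mathcal E$.*

*(ii) $\operatorname{err}(m^p)\to\alpha\mathcal E$. For any fixed order of the couplings, every streaming algorithm with $TM=o(N^2)$ has $\liminf\operatorname{err}\ge\alpha\mathcal E$.*

*(iii) Outside an event of exponentially small probability, (2) and (4) have a unique solution $m^a$. Taking $m^a=0$ on that event, $\operatorname{err}(m^a)=O(1/N)$.*

The lower bounds in (i) and (ii) are our main results. Computing $m^c$ takes $O(\log N)$ matrix–vector products, and raising this number to any $o(N)$ gains nothing. Computing $m^p$ takes $O(\log N)$ passes and $O(N\log N)$ bits. Opper and Winther stress that their approximation contains all orders of the Plefka expansion. By (ii), the orders beyond the second bring no gain until $TM$ is of order $N^2$. We will see that this threshold is tight up to a factor $\log^2N$.

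The proof first isolates the part of the Onsager term that each choice in (3) misses. It then shows that the corresponding algorithms cannot predict this part, and finally computes its effect on the magnetizations.

We use the following conventions.

- $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Products and functions of vectors are entrywise.
- $K$ denotes constants depending only on $\beta$.
- $X=O(b)$ means $\|X\|_r\le K_rb$ for every $r$, uniformly in site indices. In particular, a maximum of $N$ quantities that are $O(N^{-1/2})$ is $O(N^{-1/3})$.
- $X=o(1)$ means $\|X\|_2\to0$. If $X=O(1)$, convergence in probability suffices for this.
- A superscript $(i)$ refers to the system without spin $i$, and a superscript $R$ to the system on the set $R$. Missing entries are filled with zeros. Our estimates also apply to such subsystems, with the same $\sigma$.

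Fix $2\beta<\lambda'<\lambda<1/2$. Outside an exponentially unlikely event, $\|J\|\le\lambda'$ and each row of $J$ has squared norm at most $1/12$. Deterministic bounds are meant outside this event. Resolvents, and functions built from them, are multiplied by a Lipschitz cutoff that equals $1$ for $\|J\|\le\lambda'$ and $0$ for $\|J\|\ge\lambda$. All quantities estimated below then have polynomially bounded moments, so the exceptional event is negligible.

For $\star\in\{c,p\}$ the map $u\mapsto Ju-V^\star(u)u$ is $3/4$-Lipschitz on $[-1,1]^N$. Thus $m^\star$ solves (2) up to $O(N^{-5})$. Two approximate solutions differ by at most four times the sum of their residuals, a fact we refer to as *contraction*.

For $x\sim\mathcal N(0,\sigma^2I)$ and Hilbert space valued $F$, we use the Poincaré and Meyer inequalities [15], valid for $2\le r<\infty$:
$$\|F-\mathbb EF\|_r\le K_r\sigma\|\nabla F\|_r,\qquad\|x\cdot F-\sigma^2\operatorname{div}F\|_r\le K_r\big(\sigma\|F\|_r+\sigma^2\|\nabla F\|_r\big).\tag{6}$$
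For a matrix $H$ independent of $x$,
$$Hx=O(\sigma|H|),\qquad x^THx=\sigma^2\operatorname{Tr}H+O(\sigma^2|H|).\tag{7}$$
If $H$ is symmetric, the variance of $x^THx$ is $2\sigma^4|H|^2$.

Call a vector $u$ *nearly linear* in $x$ if $u=s\,Lx+O(N^{-1/2})$. Here $L$ is independent of $x$ with $\|L\|\le K$, and $s$ is any random scalar with $|s|\le1$. Let $y=L'x$ for another such matrix $L'$, and let $b$ be independent of $x$ with bounded entries. Then
$$uy=O(N^{-1/2}),\qquad u\cdot y^2=O(1/N),\qquad b\cdot u=O(1).\tag{8}$$
Indeed, all entries of $Lx$ and $y$ are $O(N^{-1/2})$. The cubic $(Lx)\cdot y^2$ is odd and has gradient $O(N^{-1/2})$, so (6) bounds it. Moreover, if $u-u^0$ is nearly linear and $u^0\in[-1,1]^N$ is independent of $x$, then $u^2-(u^0)^2$ is nearly linear.

We begin with a cavity calculation that is one order more precise than usual. Let $C$ be the covariance of $S$, and let $\partial_u$ denote the derivative with respect to the external fields in direction $u$. For all external fields,
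$$\|C\|\le K,\qquad|\partial_uC|\le K|u|.\tag{9}$$
To see this, follow [16] and put $\phi=S+(J+\frac12)^{-1/2}g$ with $g$ standard Gaussian. The negative log density of $\phi$ has Hessian at least $(J+\frac12)-(J+\frac12)^2\succeq\frac14-\lambda^2$. Its Poincaré inequality gives $C\preceq\operatorname{Cov}\phi\preceq K$, and then $\operatorname{Var}(\tilde\phi^TH\tilde\phi)\le K|H|^2$ for the centered variable $\tilde\phi$. Since $S$ and $\phi$ have the same third cumulants, $\operatorname{Tr}(H\partial_uC)=\operatorname{Cov}(u\cdot\phi,\tilde\phi^TH\tilde\phi)$. The Cauchy–Schwarz inequality gives (9).

Fix $i$, let $x=(J_{ij})_{j\ne i}$, and put $\psi(x)=\ln\langle e^{x\cdot S}\rangle^{(i)}$. Let $a$ and $\bar C$ be the averages of $\nabla\psi$ and $\nabla^2\psi$ over $x$, and let $\rho=\nabla\psi-a-\bar Cx$. By (9), $\nabla\rho=O(1)$ and $\nabla^2\rho=O(\sqrt N)$. The function $\omega=\operatorname{Tr}\nabla^2\psi=N-1-|\nabla\psi|^2$ has gradient $O(\sqrt N)$. The first inequality in (6) therefore gives
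$$\rho=O(N^{-1/2}),\qquad\operatorname{div}\rho=O(1),\qquad\psi-a\cdot x-\tfrac12x^T\bar Cx=\text{const}+O(1/N).$$
The second gives $x\cdot\rho=O(1/N)$ and $(\nabla\rho)x=O(N^{-1/2})$.

By the heat equation,
$$a-\mu^{(i)}=\frac{\sigma^2}2\int_0^1\mathbb E_x(\nabla\omega)(\sqrt s\,x)\,ds=O(N^{-1/2}).$$
Also $\bar C-C^{(i)}=O(1)$ by (9), and its trace $|\mu^{(i)}|^2-\mathbb E_x|\nabla\psi|^2$ is $O(1)$. So (7) allows us to replace $a,\bar C$ by $\mu^{(i)},C^{(i)}$. In terms of the exact cavity variance $U_i=x^TC^{(i)}x$, we obtain
$$\begin{aligned}
\tfrac12[\psi(x)-\psi(-x)]&=\mu^{(i)}\cdot x+O(1/N),\\
\nabla\psi(\pm x)&=\mu^{(i)}\pm C^{(i)}x+O(N^{-1/2}),\\
x\cdot\nabla\psi(\pm x)&=\mu^{(i)}\cdot x\pm U_i+O(1/N),\\
\nabla^2\psi(\pm x)\,x&=C^{(i)}x+O(N^{-1/2}).
\end{aligned}\tag{10}$$

Given $S_i=\pm1$, the other spins have mean $\nabla\psi(\pm x)$ and covariance $\nabla^2\psi(\pm x)$. With $\nu=1-\mu^2$, it follows that
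$$\operatorname{artanh}\mu_i=\theta+\mu^{(i)}\cdot x+O(1/N)=\theta+(Jm\!\!\!\!\phantom{m}\mu)_i-U_i\mu_i+O(1/N),\tag{11}$$
where the middle term on the right is $(J\mu)_i=\sum_jJ_{ij}\mu_j$, and that
$$(\mu_j)_{j\ne i}=\mu^{(i)}+\mu_iC^{(i)}x+O(N^{-1/2}),\qquad(C_{ij})_{j\ne i}=\nu_iC^{(i)}x+O(N^{-1/2}),\tag{12}$$
$$C-C^{(i)}=O(1),\qquad\operatorname{Tr}C-\operatorname{Tr}C^{(i)}=O(1).\tag{13}$$
The trace bound uses (8), since $\nu-\nu^{(i)}$ is nearly linear on the sites $j\ne i$. We also have
$$\big(\operatorname{diag}\{1/\nu+U\}-J\big)\,C=I+O(1).\tag{14}$$
To check row $i$, put $y=\frac12[\nabla\psi(x)-\nabla\psi(-x)]$. Then $(C_{ij})_{j\ne i}=\nu_iy$, and the remaining block of $C$ is an average of $\nabla^2\psi(\pm x)$ plus $\nu_iyy^T$. By (10), row $i$ of $JC$ has diagonal entry $\nu_iU_i$ and off-diagonal part $(1+\nu_iU_i)y$, up to $O(N^{-1/2})$. This is (14).

The parts of $U_i$ that the two Onsager terms (3) miss are
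$$z_i^c=x^TC^{(i)}x-\sigma^2\operatorname{Tr}C^{(i)},\qquad z_i^p=\sum_{j\ne l}x_jC^{(i)}_{jl}x_l.\tag{15}$$
By (7), (8) and (13),
$$z_i^\star=O(N^{-1/2}),\qquad U_i=V_i^\star(\mu)+z_i^\star+O(1/N).\tag{16}$$
Together with (11) and contraction, this gives $\mu-m^\star=O(1)$.

For $d\in(0,1]^N$ and $V\in[0,K]^N$, regarded as diagonal matrices $D$ and $V$, define
$$G[d,V]=(D^{-1}+V-J)^{-1},\qquad A=D^{-1}G=I+(J-V)G.$$
Then $\|G\|\le2$ and $\|A\|\le K$. If a superscript $0$ marks a second set of arguments and $\delta$ denotes differences, then
$$G-G^0=A^T\,\delta D\,A^0+G\,(\delta J-\delta V)\,G^0.\tag{17}$$
From now on, unless stated otherwise, $m=m^c$, $d=1-m^2$, $v=V^c(m)$ and $G=G[d,v]$. Equations (14), (16) and (17) give
$$C=G[\nu,U]+O(1)=G+O(1).\tag{18}$$

Deleting $O(\epsilon N)$ spins, where $\epsilon\ge1/N$, changes $J$ and the fields on the remaining set $R$ by $O(\sqrt{\epsilon N})$. Contraction, (17) and (18) then yield, uniformly in $\epsilon$,
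$$\mu-\mu^R=O(\sqrt{\epsilon N}),\qquad C-C^R=O(\sqrt{\epsilon N}).\tag{19}$$

We can now show that linear measurements do not predict $z^\star$. Let $\mathcal F$ be generated by $k\ge1$ adaptive linear measurements and the random seed. We claim that
$$\big\|\mathbb E[z^\star|\mathcal F]\big\|_2^2\le K\sqrt k/N.\tag{20}$$
Divide the sites into blocks of size about $\epsilon N$. For a block $I$ put $R=I^c$. For $i\in I$, define $Q_i$ by (15) with $C^R$ in place of $C^{(i)}$. By (7), (13) and (19), $z_i^\star-Q_i=O(\sqrt{\epsilon/N})$.

Reveal all couplings except $J_{IR}=\sigma g$, which can only help a predictor. Then $Q_i=g^TH_ig-\operatorname{Tr}H_i$, where the known symmetric matrices $H_i$ act on different rows of $g$. Hence $\sum_iH_i^2\preceq K\sigma^4$. After the measurements, $g$ is Gaussian with covariance $1-\Pi$ for a projection $\Pi$ of rank at most $k$. The conditional variance of $Q_i$ is at least
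$$2|(1-\Pi)H_i(1-\Pi)|^2\ge2|H_i|^2-4\operatorname{Tr}(\Pi H_i^2).$$
Before the measurements it was $2|H_i|^2$. The squared conditional means of the $Q_i$, $i\in I$, therefore have expected sum at most $K\sigma^4k$. Summing over blocks bounds the left side of (20) by $K(\epsilon+k/(\epsilon N^2))$. The choice $\epsilon=\sqrt k/N$ proves (20), which is trivial if $k>N^2/16$.

For a streaming algorithm, cut the stream into $n$ consecutive runs of nearly equal length, with $n$ fixed. Write $J=\sum_\ell J^\ell$, where party $\ell$ holds run $\ell$, and let $E^\ell$ be the symmetric $0$–$1$ pattern of $J^\ell$. The memory states at the cuts form a public conversation of $nTM$ bits. Each message depends only on the speaker's couplings, the earlier messages and the seed. We claim that if $\mathcal F$ is generated by the seed and any such conversation of $o(N^2)$ bits, then
$$\limsup_N\big\|\mathbb E[z^p|\mathcal F]\big\|_2^2\le Kn^{-1/2}.\tag{21}$$

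The basic estimate concerns bilinear forms. Reveal all couplings except two sets $\sigma g$ and $\sigma g'$ held by different parties, and call the enlarged information $\mathcal F'$. The inputs that produce a given conversation form a product set. So $g$ and $g'$ are independent given $\mathcal F'$, with covariances $\Sigma$ and $\Sigma'$, say.

Put $\Theta=(1-\Sigma)_+$ and $\Theta'=(1-\Sigma')_+$. Since Gaussians maximize entropy, the relative entropy of the conditional law of $g$ with respect to its prior is at least
$$\tfrac12\operatorname{Tr}(\Sigma-1-\ln\Sigma)\ge\tfrac14\operatorname{Tr}\Theta^2.$$
Its expectation is at most the length of the conversation. As $g$ has dimension at most $N^2$, we get $\|\operatorname{Tr}\Theta\|_2=o(N^2)$, and likewise for $\Theta'$. For any $\mathcal F'$-measurable matrix $H$,
$$\operatorname{Var}(g^THg'|\mathcal F')\ge\operatorname{Tr}(\Sigma H\Sigma'H^T)\ge|H|^2-\operatorname{Tr}(\Theta HH^T)-\operatorname{Tr}(\Theta'H^TH).\tag{22}$$

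One party may hold most of a row, so to apply (22) we open a second cavity. Use blocks of size $\epsilon N$ with $\epsilon$ small and fixed. For distinct blocks $I$ and $B$ put $R=(I\cup B)^c$. For $j\in B$ let
$$\hat\nu_j=\operatorname{sech}^2\Big(\theta+\sum_\ell(J^\ell_{BR}\mu^R)_j\Big),$$
where each summand is clipped to $[-N,N]$ and rounded to precision $1/N$. Let $\hat D$ be the corresponding diagonal matrix.

Take $i\in I$ and apply (11) and (12) to spin $j$ in the system without $i$. By (7) and (19), the off-diagonal part of row $j$ of $C^{(i)}$ is $\hat\nu_jJ_{jR}C^R+O(\sqrt\epsilon)$. The rows $j\in I$ have total norm $O(\sqrt{\epsilon N})$. These errors are independent of row $i$ and have zero trace. So (7) gives, up to $O(\sqrt{\epsilon/N})$,
$$z_i^p=\sum_{B\ne I}\ \sum_{\ell_1,\ell_2,\ell_3}\big(J^{\ell_1}_{IB}\,\hat D\,J^{\ell_2}_{BR}\,C^R\,J^{\ell_3}_{RI}\big)_{ii}.\tag{23}$$

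Consider first the sum of the terms with $\ell_1=\ell_2=\ell_3$. By exchangeability and (9), $\mathbb E(C^R_{hl})^2\le\delta_{hl}+K/N$. Average over row $i$, use $\hat\nu_j\le1$, and then average over row $j$. The second moment, summed over all $i$, is at most
$$2\sigma^6\sum_\ell\sum_{i,j,h,l}E^\ell_{ij}E^\ell_{jh}E^\ell_{li}\Big(\delta_{hl}+\frac KN\Big)\le K\sigma^6\sum_\ell\Big(|E^\ell|^3+\frac{|E^\ell|^4}N\Big)\le Kn^{-1/2}.$$

Now fix $I$, $B$ and a triple of parties that are not all equal, and let $Y=(Y_i)_{i\in I}$ be the corresponding term. Hide its first coupling factor. Also hide the third if $\ell_3\ne\ell_1$, and the second otherwise. Reveal every other coupling. Let the parties announce the rounded numbers that define $\hat D$, which adds $O(nN\log N)$ bits.

Then $Y=\operatorname{diag}(XPX'P')$, where $X,X'$ are the hidden factors and $P,P'$ are known. The norms $\|P\|$ and $\|P'\|$ are $O(1)$, because $\mathbb E\|J^\ell\|^r\le\mathbb E\|J\|^r$ by Jensen's inequality. Thus $Y_i=g^TH_ig'$, where $H_i$ is a submatrix of the matrix with entries $\sigma^2\delta_{ia}P_{bc}P'_{hi}$, rows $(a,b)$ and columns $(c,h)$. This form shows that both $\sum_iH_iH_i^T$ and $\sum_iH_i^TH_i$ are at most $\sigma^4\|P\|^2\|P'\|^2$. By (22),
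$$\sum_i\mathbb E\operatorname{Var}(Y_i|\mathcal F')\ge\sum_i\mathbb E|H_i|^2-o(1).$$

It remains to compare the right side with $\mathbb E|Y|^2$. If the third factor is hidden, the $H_i$ are independent of $g,g'$, and $\sum_i\mathbb E|H_i|^2=\mathbb E|Y|^2$. In the other case let $y_j$ be row $j$ of $J^{\ell_2}_{BR}$, and let $F_i=\sigma^2C^R\operatorname{diag}(E^{\ell_3}_{i\cdot})C^R$. Averaging over row $i$ gives
$$\mathbb E|Y|^2-\sum_i\mathbb E|H_i|^2=\sigma^2\sum_{i\in I,\,j\in B}E^{\ell_1}_{ij}\,\mathbb E\Big[\hat\nu_j^2\big(y_j^TF_iy_j-\mathbb E_{y_j}y_j^TF_iy_j\big)\Big].$$
Each expectation on the right is $O(N^{-3/2})$ by (7), so the sum tends to zero.

In both cases $\mathbb E[Y|\mathcal F']=o(1)$, and hence $\mathbb E[Y|\mathcal F]=o(1)$. There are only $O(n^3/\epsilon^2)$ such terms. Letting $N\to\infty$ and then $\epsilon\to0$ proves (21).

To pass from $z^\star$ to the magnetizations, we express $z^\star$ through the diagonal of $G$. The required relation is
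$$\frac1{G_{ii}}=\frac1{d_i}+V_i-U_i-\sigma^2\operatorname{Tr}(G-C)+O(1/N).\tag{24}$$
We prove it for $G=G[d,V]$ in two cases: $(d,V)=(1-m^2,v)$ and $(d,V)=(\nu,U)$. Let $d^0,V^0,G^0$ be the same objects in the system without $i$. We first check that, on the sites $j\ne i$, $\delta d$ is nearly linear in $x$ and $\delta V=O(N^{-1/2})$.

In the first case, $(m_j)_{j\ne i}$ solves the equations of the smaller system with an extra field $m_ix+O(N^{-1/2})$. Let $\Phi$ be the Jacobian of $u\mapsto Ju-V^c(u)u$ in that system at $m^{(i)}$. The second derivative of this map has norm $O(N^{-1/2})$. Put $\xi=(1-\Phi D^0)^{-1}x$, so that $\xi^2=O(N^{-1/2})$. By Taylor's formula,
$$\tanh(\operatorname{artanh}m^{(i)}+m_i\xi)=m^{(i)}+m_iD^0\xi+O(N^{-1/2})$$
solves the same equations up to $O(N^{-1/2})$. Contraction shows that $\delta d$ is nearly linear, and (8) gives $v-v^0=O(1/N)$.

In the second case, $\delta d$ is nearly linear by (12). Moreover $U_j-U_j^0$ is the quadratic form of $C^{(j)}-C^{(ij)}$ in row $j$, so it is $O(1/N)$ by (7) and (13).

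Schur's formula reads $1/G_{ii}=1/d_i+V_i-x^T\hat Gx$, where $\hat G$ is the inverse of $G^{-1}$ with row and column $i$ deleted. The difference $G-\hat G$ has rank one and bounded norm. Put $y=A^0x$ and $\hat A=D^{-1}\hat G$. By (17) and (8), $(\hat A-A^0)x=O(N^{-1/2})$ and $\hat A-A^0=O(1)$. Using (17) and (8) again,
$$x^T(\hat G-G^0)x=(\delta d-dd^0\delta V)\cdot y^2+O(1/N)=O(1/N),$$
$$\operatorname{Tr}(\hat G-G^0)=\operatorname{diag}(A^0A^{0T})\cdot\delta d+O(1)=O(1).$$
Finally, $G^0-C^{(i)}=O(1)$ by (18), and this matrix is independent of $x$. Equations (7) and (13) now give (24).

We return to $d=1-m^2$ and $V=v$, and define
$$w_i^c=\frac{G_{ii}-d_i}{d_i^2},\qquad w^p=w^c-\Xi d,\qquad\Xi_{ij}=J_{ij}^2-\sigma^2.$$
The usual norm bound for Wigner matrices gives $\|\Xi\|=O(N^{-1/2})$. At fixed $d$, replacing $J$ by another matrix $J'$ changes $w^c$ by $\operatorname{diag}(A(J-J')A'^T)$ and changes $\Xi d$ by $\operatorname{diag}(JDJ-J'DJ')$. So $w^\star$ is Lipschitz in $J$, both from the Frobenius norm to $\ell^2$ and from the trace norm to $\ell^1$.

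We next remove the dependence between $d$ and $J$. Let $\mathcal F_0$ be generated by the $O(\log N)$ products that compute $m$, and let $\Pi$ project onto the measured directions. With an independent copy $J''$, put
$$J'=J-\Delta,\qquad\Delta=\Pi(J-J'').$$
Then $J'$ is an SK matrix independent of $\mathcal F_0$, and $\Delta=O(\sqrt{\log N})$.

The trace norm of $\Delta$ is $O(\log N)$. Indeed, $\Delta$ is the off-diagonal part of a matrix $X$ of rank $r=O(\log N)$. Delete the $r$ sites with the largest $|X_{jj}|$. By the Eckart–Young theorem, the remaining diagonal of $X$ has norm at most $|\Delta|$. The remaining block of $X$, and hence also its diagonal, thus has trace norm at most $\sqrt{2r}\,|\Delta|$. The deleted rows and columns of $\Delta$ form a matrix of rank at most $2r$. So the trace norm of $\Delta$ is at most $3\sqrt{2r}\,|\Delta|$.

Primes now denote quantities built from $J'$ with the same $m$, $d$ and $v$, which we hold fixed. Put
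$$\alpha_N=\sigma^2\sum_id_i^2,\qquad\tau'=\sigma^2\operatorname{Tr}G'-v,\qquad W_i'=\frac1{d_i}-\frac1{G'_{ii}}.$$
Schur's formula gives $W_i'=Q_i'+\tau'+O(1/N)$, where $Q_i'=x'^T\hat G'x'-\sigma^2\operatorname{Tr}\hat G'$ is centered and $O(N^{-1/2})$. Also $\tau'=\sigma^2\sum_id_iG'_{ii}W_i'$, with $\sigma^2\sum_id_iG'_{ii}\le1/8$. Hence $\tau'$ and $W_i'$ are $O(N^{-1/2})$. Substituting back gives $(1-\alpha_N)\mathbb E\tau'=O(1/N)$, and (6) gives $\tau'-\mathbb E\tau'=O(1/N)$. Therefore
$$\tau'=O(1/N),\qquad w_i'^c=Q_i'+O(1/N).\tag{25}$$

The trace norm bound now gives $\sigma^2\operatorname{Tr}G-v=O(\log N/N)$. So (24) yields $w_i^c=z_i^c+O(\log N/N)$. By (16), $z^c-z^p=\Xi\nu+O(N^{-1/2})=\Xi d+O(N^{-1/2})$. Furthermore, $w^\star-w'^\star$ has $\ell^1$ norm $O(\log N)$ and largest entry $O(N^{-1/3})$. We conclude that
$$w^\star=z^\star+O(N^{-1/3}),\qquad w^\star=w'^\star+o(1).\tag{26}$$

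The linear response to the missing Onsager term is
$$\eta=-A(mw^\star),\qquad f=D\eta=-G(mw^\star).$$
Any prediction of $\eta$ can be turned into a prediction of $z^\star$. Let $\mathcal F$ be the information of an algorithm in either class, extended so that it determines $m$, and put $u=\mathbb E[\eta|\mathcal F]$. The series $A^Tu=\sum_{j\ge0}[D(J-v)]^ju$ converges geometrically. So $O(\log N)$ further products give information $\mathcal F^+$ that determines $A^Tu$ up to $O(N^{-3})$.

These products cost $O(N\log N)$ linear measurements. In a conversation they cost $O(nN\log^2N)$ bits, since each party announces its share of each product with $O(\log N)$ bits per entry. Rounding errors, here and in computing $m$ and $m^p$, are smaller than any prescribed power of $N$. From $\mathbb E|u|^2=-\mathbb E\,(mA^Tu)\cdot w^\star$ and (26) we obtain
$$\big\|\mathbb E[\eta|\mathcal F]\big\|_2\le K\big\|\mathbb E[z^\star|\mathcal F^+]\big\|_2+KN^{-1/3}.\tag{27}$$

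Applied to $\mathcal F_0$, (20) and (27) give $\|\mathbb E[\eta|\mathcal F_0]\|_2\le KN^{-1/5}$. At fixed $m$, the derivative of $\eta$ in $J$ has operator norm at most $K(1+|w^\star|)=O(1)$. So (6) gives $e\cdot(\eta-\mathbb E[\eta|\mathcal F_0])=O(N^{-1/2})$ for every unit vector $e$ determined by $\mathcal F_0$ and $J''$. Take $e$ along the coordinate axes, along $md$, and along the rows of $\Delta D$. It follows that $\max_i|\eta_i|$, $N^{-1/2}m\cdot f$ and $\Delta f$ tend to zero in probability.

We can now linearize (2). Put $\tilde m=\tanh(\operatorname{artanh}m^\star+\eta)$, so that $\tilde m=m^\star+f+o(1)$. The bounds on $m\cdot f$ and $\|\Xi\|$ give $V^\star(\tilde m)-V^\star(m^\star)=o(1)$ as vectors. Also $(V^\star(m^\star)-v)f=o(1)$. Since $\eta=(J-v)f-mw^\star$, the vector $\tilde m$ solves
$$u=\tanh\big(\theta+Ju-V^\star(u)u-mw^\star\big)$$
up to $o(1)$. By (11), (16) and (26), so does $\mu$. Contraction gives
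$$\mu=m^\star+f+o(1).\tag{28}$$

To find the size of $f$, note that $f-f'=G'\Delta f-G'(m(w^\star-w'^\star))=o(1)$. Flipping the sign of one row and column of $J'$ preserves its law and leaves $w'^\star$ unchanged. The cross terms in $|f'|^2$ therefore average to zero, and
$$\mathbb E\big[|f'|^2\,\big|\,\mathcal F_0\big]=\sum_im_i^2\,\mathbb E\big[(G'^2)_{ii}(w_i'^\star)^2\,\big|\,\mathcal F_0\big].$$
Schur's formula gives
$$(G'^2)_{ii}=(G'_{ii})^2\big(1+|\hat G'x'|^2\big)=d_i^2\big(1+\sigma^2|G'|^2\big)+O(N^{-1/2}).$$
Summing over $i$, we find up to $O(N^{-1/2})$ that
$$(G'^2)_{ii}=\frac{d_i^2}{1-\alpha_N},\qquad\sigma^2|G'|^2=\frac{\alpha_N}{1-\alpha_N},\qquad\sigma^2|G'-D|^2=\frac{\alpha_N^2}{1-\alpha_N}.$$

By (25), $w_i'^c$ and $w_i'^p$ agree up to $O(1/N)$ with the centered quadratic forms of $\hat G'$ and $\hat G'-D$. Up to $O(N^{-3/2})$, their second moments are thus $2\sigma^2\alpha_N/(1-\alpha_N)$ and $2\sigma^2\alpha_N^2/(1-\alpha_N)$. For $\beta<1/2$, any fixed number of the $\mu_i$ converge in law to independent copies of $t$ [5, Theorem 1.7.1]. Since $\mu-m=O(1)$, we have $\alpha_N\to\alpha$ and $\sigma^2\sum_im_i^2d_i^2\to\gamma$ in probability. Hence
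$$\mathbb E|f|^2\to\mathcal E\quad(\star=c),\qquad\mathbb E|f|^2\to\alpha\mathcal E\quad(\star=p).\tag{29}$$

Equations (28) and (29) give the limits in (i) and (ii). For the lower bounds, let the algorithm also compute $m$ and $m^\star$, which keeps its measurements or its conversation at $o(N^2)$. Its output then satisfies
$$\operatorname{err}(\hat\mu)^{1/2}\ge\Big(\mathbb E|f|^2-\big\|\mathbb E[f|\mathcal F]\big\|_2^2\Big)^{1/2}-o(1).$$
For linear measurements take $\star=c$. The subtracted term tends to zero by (20) and (27). For streaming take $\star=p$. The upper limit of that term is at most $Kn^{-1/2}$ by (21) and (27), and $n$ is arbitrary. This proves (i) and (ii).

Equation (28) also shows that the streaming threshold is nearly tight, because $m-G(mw^c)$ has vanishing error. The vector $w^c$ is the diagonal of $A(J-v)$. The series for $A$ evaluates $b$ columns of this matrix in $O(\log N)$ passes with $O(bN\log N)$ bits. For every $1\le b\le N$, vanishing error is therefore attained with $TM=O(N^2\log^2N)$.

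It remains to treat the adaptive equations. For $e\in(0,2]^N$, the strictly convex function $\sum_ie_i\Lambda_i-\ln\det(\Lambda-J)$ has a unique minimizer. It gives the unique $\chi=(\Lambda-J)^{-1}\succ0$ with diagonal $e$. Put $V(e)=\Lambda-1/e$. With $\circ$ denoting the entrywise product,
$$\partial V/\partial e=\operatorname{diag}(e^{-2})-(\chi\circ\chi)^{-1}.$$

Schur's formula gives $V_i\ge0$, so $\Lambda_i>\lambda$. Hence $\chi_-\preceq\chi\preceq\chi_+$ for the diagonal matrices $\chi_\pm=(\Lambda\mp\lambda)^{-1}$, and in particular $V_i\le\lambda$. By the Schur product theorem, $(\chi-\chi_-)\circ(\chi-\chi_-)$ and $(\chi-\chi_-)\circ(\chi_+-\chi)$ are positive semidefinite. These two facts bound $\chi\circ\chi$ on both sides by diagonal matrices. Inverting the bounds gives
$$-4\lambda^2\preceq-\operatorname{diag}\frac{(V+\lambda)^2}{1+2e(V+\lambda)}\preceq\frac{\partial V}{\partial e}\preceq\operatorname{diag}\frac{\lambda^2-V^2}{1+2eV}\preceq\lambda^2.\tag{30}$$

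The map $u\mapsto\operatorname{artanh}u-\theta-Ju+V(1-u^2)u$ therefore has a symmetric Jacobian bounded below by $1-\lambda-2\lambda^2>0$. It has a zero by Brouwer's theorem, since $V$ is bounded. This zero $m^a$ is unique, and its distance from any $u$ is at most $K$ times the norm of the map at $u$.

Now apply (24) to $\tilde G=G[\nu,U]$, with $e=\operatorname{diag}\tilde G$ and $\tilde\tau=\sigma^2\sum_i(e_i-\nu_i)$. It reads $1/\nu_i-1/e_i=\tilde\tau+O(1/N)$. Multiplying by $\sigma^2\nu_ie_i$ and summing gives $\tilde\tau=O(1/N)$, because $\sigma^2\sum_i\nu_ie_i\le1/8$. Thus $e-\nu$ and $V(e)-U=1/\nu-1/e$ are both $O(N^{-1/2})$. By (30), $V(\nu)=U+O(N^{-1/2})$. Equation (11) now shows that the map above is $O(N^{-1/2})$ at $\mu$. So $m^a-\mu=O(N^{-1/2})$, which proves (iii).

The constant $\mathcal E$ is finite throughout the de Almeida–Thouless region $\alpha<1$ and diverges at its boundary. We expect the theorem to hold in all of that region, but we have proved it only for $\beta<1/4$, where (9) and contraction follow from the norm of $J$ alone. The bounds concern access to the couplings and memory, and they do not limit the running time of an algorithm with free random access to $J$. The corresponding questions for the neural network models of [2] are left open.
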